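# Depth is Provably Necessary under Every Convex Classification Loss, Even with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two distributions on $[0,1]^d$, with supports at distance $\Omega(1/\sqrt d)$, that a three-layer ReLU network with $O(d)$ neurons classifies exactly. For every nonnegative convex margin loss, all two-layer networks with $e^{cd}$ neurons incur at least $1-e^{-cd}$ times the loss of the zero function. Their weights are unrestricted, and each neuron may have its own arbitrary activation. Thus depth separation with unbounded weights, previously known for squared error, holds for the hinge and logistic losses and for exact classification. We also separate three-layer from two-layer energy-based models in Kullback–Leibler divergence. The proofs start from a product structure that makes a Fourier transform exponentially small at all frequencies.

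## 1 Introduction

A neural classifier $g:\mathbb R^d\to\mathbb R$ is usually fitted by minimizing $\mathbb E\,\ell(Yg(X))$, where $Y=\pm1$ is the label and $\ell$ is a convex function such as the hinge or logistic loss. The discriminator of a generative adversarial network (Goodfellow et al., 2014) is fitted in the same way. These losses never penalize a confident correct prediction, so they put no limit on the size of $g$ or of its weights. A shallow network might use this freedom to classify data whose labels it cannot approximate. This leads to the question that we study: *is a third layer still necessary for classification when the two-layer network may have arbitrary weights?*

Depth separation is well understood for squared error. Eldan and Shamir (2016) and Venturi et al. (2022) allow unbounded weights and use heavy-tailed inputs. Daniely (2017), Safran et al. (2025) and Bortolotto et al. (2026) treat compactly supported or Gaussian inputs under weight bounds. The closest result is that of Zhu and Ren (2027), who separate a three-layer network of linear width from sums of arbitrary ridge functions on a cube. Such results do not transfer to classification. For instance, the indicator of a ball is hard to approximate accurately (Safran and Shamir, 2017), although the ball is the positive set of a sum of $d$ univariate functions. Classification lower bounds restrict the weights (Forster et al., 2001; Martens et al., 2013), or count the pieces of a piecewise polynomial network against a target that oscillates exponentially fast (Telgarsky, 2016). To our knowledge, the question was open for well-separated classes.

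Our main result, proved in Section 3, answers it for all convex losses and all activations.

**Theorem 1 (Informal).** *There is $c>0$ such that for all large $d$ there are probability measures $\mu_d,\nu_d$ on $[0,1]^d$, with supports at distance $\Omega(1/\sqrt d)$, with the following properties. A three-layer ReLU network with widths and weights $O(d)$ equals $1$ on the support of $\mu_d$ and $-1$ on that of $\nu_d$. Every two-layer network $g$ of width at most $e^{cd}$, with any weights and any activations, satisfies*
$$\tfrac12\mathbb E_{\mu_d}\ell(g)+\tfrac12\mathbb E_{\nu_d}\ell(-g)\ \ge\ (1-e^{-cd})\,\ell(0)$$
*for every convex $\ell:\mathbb R\to[0,\infty)$. In particular, $g$ does not separate the two supports.*

The starting idea is due to Domingo-Enrich (2021). He chooses the difference of two densities to be a product whose one-dimensional factors have Fourier transform at most $\kappa<1$. The full transform is then $O(\kappa^d)$ at every frequency, so each neuron has exponentially small correlation with the label. Summing over neurons requires a bound on the path-norm.

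We use the same kind of estimate as a bound on a convolution operator. It then applies to all kernels of low rank, whatever their norm. The main work is to show that a two-layer network with small loss is close, after slight smoothing, to such a kernel. Its neurons may grow arbitrarily fast, and nearly parallel neurons may cancel to arbitrary precision.

Our second result, in Section 4, concerns models whose log-density is a neural network.

**Theorem 2 (Informal).** *There is a density on $[0,1]^d$ with values in $[\frac12,\frac32]$ that three-layer energies of width $O(d/\delta)$ approximate within Kullback–Leibler divergence $\delta$, while all two-layer energies of width $e^{cd}$ remain at divergence at least $\frac1{128}-e^{-cd}$.*

This covers projection pursuit density estimators (Friedman et al., 1984), products of one-dimensional experts (Hinton, 2002), and restricted Boltzmann machines with Gaussian visible units. The lower bound of Martens et al. (2013) for binary restricted Boltzmann machines deteriorates as the weights grow. For real-valued data, Theorem 2 has no such dependence.

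## 2 Framework

**Notation.** We write $D=[0,1]^d$ and $(t)_\pm=\max\{\pm t,0\}$. The symbol $|\cdot|$ denotes Euclidean norm, volume or cardinality. $B(x,r)$ is a closed ball, and $B(r)=B(0,r)$. A set or measure is *symmetric* if it is invariant under $x\mapsto-x$.

**Neural networks.** A two-layer network of width $N$ is a function
$$g(x)=\sum_{j=1}^N\sigma_j(\langle w_j,x\rangle),\qquad w_j\neq0.$$
We assume only that each neuron is measurable and integrable on $D$. Biases and outer weights are absorbed into the $\sigma_j$. We call $g$ *smooth* if all $\sigma_j$ are $C^\infty$. Translating a smooth network, or convolving it with a compactly supported measure, preserves its directions $w_j$. Restricting it to an affine subspace gives a network of the same width; a neuron that becomes constant may be assigned any direction. A three-layer ReLU network has two hidden ReLU layers and an affine output.

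**Convex losses.** Given $\mu,\nu$, let $Y$ be a uniform sign, and draw $X$ from $\mu$ if $Y=1$ and from $\nu$ otherwise. The *advantage* of $g$ is
$$\Gamma(g)=\mathbb E\min\{1,Yg(X)\}=1-\mathbb E(1-Yg(X))_+ .$$
A convex $\ell\ge0$ lies above a tangent line at $0$, so $\ell(t)\ge\ell(0)(1-bt)_+$ for some $b\in\mathbb R$. Hence
$$\mathbb E\,\ell(Yg(X))\ge\ell(0)\,(1-\Gamma(bg)).\tag{1}$$

**Fourier transforms and kernels.** We set $\hat f(\omega)=\int f(x)e^{-i\langle\omega,x\rangle}dx$. A *kernel* is a bounded measurable function $h(u,v)$ of two independent random variables. Its norm $\|h\|$ is the supremum of $|\mathbb E\,h(u,v)a(u)b(v)|$ over $a,b$ of unit $L^2$ norm. It has *rank* at most $q$ if it is a sum of $q$ products $a(u)b(v)$ of bounded measurable functions. If $u,v$ are uniform on a set $S\subset\mathbb R^d$ of positive volume, Plancherel's theorem gives
$$\|f(x+u+v)\|\le \sup_\omega|\hat f(\omega)|\,/\,|S|\qquad\text{for every }x.\tag{2}$$

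**Convex bodies.** We use two classical facts (see Schneider, 2014). By the Brunn–Minkowski inequality, a convex combination of compact convex sets satisfies $|\sum t_jQ_j|\ge\min_j|Q_j|$. By John's theorem, a symmetric convex body $Q\subset\mathbb R^n$ satisfies $B(1)\subset Q\subset B(\sqrt n)$ in suitable linear coordinates.

## 3 Separation between three-layer and two-layer classifiers

**The pair $(\mu_d,\nu_d)$.** Fix integers $m\ge2^{21}$ and $d\ge4000$. We do not optimize constants. Let
$$\psi(t)=2\sum_{j=0}^{m-1}(mt-j)_+,\qquad \Phi(x)=\sum_{i=1}^d\psi(x_i).$$
The function $\Phi$ is $2m^2\sqrt d$-Lipschitz. For $0\le s\le\frac12$ define
$$H_s(t)=\sum_{j\in\mathbb Z}(-1)^j(1-s-4|t-j|)_+,\qquad \rho_s=(H_s\circ\Phi)\,\mathbf 1_D,\qquad p_s=\tfrac14(1-s)^2 .$$
Write $\rho=\rho_0$, so that $\rho_s=\operatorname{sign}(\rho)(|\rho|-s)_+$. Let $\mu_d$ and $\nu_d$ have densities $8(\rho)_+$ and $8(\rho)_-$, which are normalized by Lemma 1(i) below. On the support of $\mu_d$, $\Phi$ is within $\frac14$ of an even integer. On the support of $\nu_d$, it is within $\frac14$ of an odd integer. The supports are therefore at distance at least $1/(4m^2\sqrt d)$, and
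$$\Gamma(g)=4\int_D\min\{|\rho|,\rho g\}.$$

### 3.1 Upper bound on the advantage of two-layer networks

Throughout we use the parameters
$$M=\lfloor m^{d/1000}\rfloor,\qquad R=M^9,\qquad k=R^3,\qquad \epsilon=M^{-200}.$$
Our assumptions give $M\ge100m^2d$. The lemmas of this subsection are proved in Appendix B.

**The Fourier transform of $\rho_s$.** Expanding $H_s$ in a Fourier series writes $\rho_s$ as a combination of the products $\prod_l e^{i\pi n\psi(x_l)}$. Each factor runs through $m$ different frequencies, so its Fourier transform is uniformly small.

**Lemma 1.** *Let $f=\rho_s$ or $f=|\rho_s|-p_s\mathbf 1_D$.*

(i) *$\int f=0$.*

(ii) *$\sup_\omega|\hat f(\omega)|\le\kappa^d$, where $\kappa=(3+\log m)/m$.*

(iii) *If $u$ is uniform on $\{0,\frac1m,\dots,\frac{m-1}m\}^d$ and $v$ is uniform on $[0,\frac1m)^d$, then $\|f(u+v)\|\le m^{-d/2}$.*

**Kernels of low rank.** The next lemma turns these estimates into bounds for predictors of any magnitude. It adapts the rescaling of Forster (2002), with a truncation as in the robust scatter estimators of Maronna (1976). Daniely et al. (2014) give earlier lower bounds for convex loss minimization in a fixed finite-dimensional space.

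**Lemma 2.** *Let $h$ be a kernel with $|h|\le1$, $\|h\|\le\epsilon$ and $\||h|-p\|\le\epsilon$ for some $p\ge\frac1{16}$. Let $Z$ have rank at most $q$, and suppose $\mathbb E(hZ)_-\le W$. For $\lambda>0$ put $\tau=\sqrt{32q(\epsilon+W/\lambda)}$. Then:*

(i) *$|Z|\le\lambda$ on a product $U'\times V'$ of sets that each have probability at least $1-\tau$;*

(ii) *$\mathbb E\min\{|h|,hZ\}\le\lambda\epsilon+2\tau$.*

**From networks to kernels.** A network whose derivatives are controlled is close to a kernel of low rank. The hypothesis below concerns only the sum of the neurons, and the directions need not be separated.

**Lemma 3.** *Let $G$ be a smooth network of width at most $M$ on $\mathbb R^n$, where $3\le n\le d$. Let $U,V\subset B(R)$ be Borel sets, and let $\Omega\supset U+V$ be convex. Suppose that $|\partial_{y_1}\cdots\partial_{y_k}G|\le A(Rk)^k$ on $\Omega$ for all unit vectors $y_i$. Then some $Z$ of rank at most $M^{99}$ satisfies $|Z(u,v)-G(u+v)|\le2^{-k}A$ on $U\times V$.*

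**Bounding the size of the network.** Since $k=M^{27}$, even a very weak bound on $\int|g|$ makes Lemma 3 useful after mollification. The loss does not bound $\int_D|g|$, because a neuron can be arbitrarily large on a corner of $D$ that meets only one class. We therefore trim the cube to a polytope with large facets. We then find a place where $g$ is nearly as large as anywhere in the polytope, and where there is room to move along a large convex set $Q$.

**Lemma 4.** *Let $g$ be a smooth network of width at most $M$. There are a polytope $K\subset D$ with at most $4M$ facets and $|K|\ge1-M^{-6}$, a compact set $K'$, and a symmetric compact convex set $Q$ of dimension at least $d-1$, such that:*

(i) *$K'+2Q\subset K$;*

(ii) *$\int_K|g|\le2^{M^6}\int_{K'}|g|$;*

(iii) *there is a symmetric probability measure $\pi$ on $Q/8$ such that, for $u,v\sim\pi$, we have $\|f(x+u+v)\|\le\epsilon$ for every $f$ in Lemma 1 and every $x$ with $x+Q/4\subset K$.*

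By (iii), the labels look random along $Q$. Hence $g$ cannot be large near a point unless, on the surrounding copy of $Q$, it is far larger still or it makes large errors.

**Lemma 5.** *In the setting of Lemma 4, there are symmetric probability measures $\beta,\beta'$ on $Q$ such that, whenever $x_0+Q\subset K$,*
$$(|g|*\beta)(x_0)\le2^{3M^6}\Big(\big(2^{-k}|g|+(\rho g)_-\big)*\beta'\Big)(x_0).$$

Together these lemmas give the estimate that replaces a weight bound.

**Proposition 1.** *In the setting of Lemma 4, if $\int_D(\rho g)_-\le1$, then $\int_K|g|\le2^{5M^6}$.*

*Proof.* Integrate Lemma 5 over $x_0\in K'+Q$. The integral of the left side is at least $\int_{K'}|g|$. By Lemma 4(i) and (ii),
$$\int_K|g|\le2^{4M^6}\Big(2^{-k}\int_K|g|+1\Big).$$
The integral is finite and $2^{4M^6-k}\le\frac12$, so the claim follows. ∎

**Concluding the upper bound.**

**Theorem 3.** *Every two-layer network $g$ of width at most $m^{d/1000}$ satisfies $\Gamma(g)\le m^{-d/1000}$.*

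*Proof.* The functional $\Gamma$ is continuous on $L^1(D)$, and each neuron is an $L^1(D)$ limit of smooth neurons. So we may take $g$ smooth. Put $\gamma=\min\{|\rho|,\rho g\}$. We may assume $\int\gamma\ge0$, which gives $\int(\rho g)_-\le\int|\rho|=\frac14$. Proposition 1 then applies.

Move each facet of $K$ inward by $r=M^{-8}$ to obtain a polytope $K^\circ$ with $K^\circ+B(r)\subset K$. Take $u,v$ as in Lemma 1(iii), so that $(u,v)\mapsto u+v$ is a measure-preserving bijection onto $[0,1)^d$. Hyperplane sections of $D$ have area at most $\sqrt d$. Thus $u+v$ violates any given constraint $\langle w,x\rangle\le b$ of $K^\circ$ with probability at most $M^{-6}+r\sqrt d\le\theta^2$, where $\theta=2M^{-3}$.

For each constraint choose $t$ with $P(\langle w,u\rangle>t)\le\theta\le P(\langle w,u\rangle\ge t)$. Independence gives $P(\langle w,v\rangle>b-t)\le\theta$. Discard the events $\langle w,u\rangle>t$ and $\langle w,v\rangle>b-t$ for all constraints. This leaves sets $U,V$ with
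$$U+V\subset K^\circ,\qquad |U+V|\ge1-16M^{-2}.$$

Let $\phi=\phi_{\mathbb R^d,r}$ be the mollifier of Appendix A, and let $G=g*\phi$. By Proposition 1 and Lemma 6, we can apply Lemma 3 on $K^\circ$ with $A=(Rk)^d2^{5M^6}$. We get $Z$ of rank at most $M^{99}$ that is within $M^{-2}$ of $G(u+v)$ on $U\times V$. Extend $Z$ by zero, which does not increase its rank.

Take $s=M^{-2}$ and $h(u,v)=\rho_s(u+v)$. If $x\in K^\circ$ and $|x'-x|\le r$, then $|\rho(x)-\rho(x')|\le s$. Hence $\rho_s(x)=a\rho(x')$ for some $a\in[0,1]$ with $(1-a)|\rho(x')|\le2s$. Jensen's inequality now gives, on $K^\circ$,
$$\min\{|\rho_s|,\rho_sG\}\ge\gamma*\phi-2s,\qquad (\rho_sG)_-\le(\rho g)_-*\phi .$$
Every translate of $U+V$ by a vector of $B(r)$ lies in $D$, and $\gamma\le1$. Therefore
$$\mathbb E\min\{|h|,hZ\}\ge\int_D\gamma-19M^{-2},\qquad \mathbb E(hZ)_-\le1 .$$

By Lemma 1(iii), Lemma 2 applies to $h$. With $\lambda=M^{110}$ we have $\tau\le8M^{-11/2}$, so $\lambda\epsilon+2\tau\le M^{-2}$. We conclude that $\Gamma(g)\le80M^{-2}\le m^{-d/1000}$. ∎

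### 3.2 Lower bound on the advantage of three-layer networks

**Construction of the classifier $F$.** On $D$ we have $0\le\Phi\le T:=m(m+1)d$. As in Domingo-Enrich (2021), we apply an alternating function to a sum of univariate functions:
$$F(x)=1-4\sum_{j=0}^{T-1}(-1)^j\Big[\big(\Phi(x)-j-\tfrac14\big)_+-\big(\Phi(x)-j-\tfrac34\big)_+\Big].$$
This is a three-layer ReLU network with widths $md$ and $2T$, and with all parameters at most $T$ in absolute value. At any $x\in D$ with $|\Phi(x)-j|\le\frac14$, it equals $(-1)^j$. The following statement, with $m=2^{21}$, gives Theorem 1.

**Theorem 4.** *Let $m\ge2^{21}$ and $d\ge4000$. Then $F(X)=Y$ almost surely. For every two-layer network $g$ of width at most $m^{d/1000}$ and every convex $\ell:\mathbb R\to[0,\infty)$,*
$$\mathbb E\,\ell(Yg(X))\ge(1-m^{-d/1000})\,\ell(0).$$
*Moreover, $P(Yg(X)\le0)>0$.*

*Proof.* The inequality follows from (1) and Theorem 3. If $Yg(X)>0$ almost surely, then $\Gamma(tg)\to1$ as $t\to\infty$, which contradicts Theorem 3. ∎

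By duality, Theorem 3 gives a statement about exactly equal projections.

**Corollary 1.** *Given any $N\le m^{d/1000}$ directions, there are probability measures $\mu'\ll\mu_d$ and $\nu'\ll\nu_d$ whose projections onto each of these directions coincide. They can be taken within total variation distance $m^{-d/1000}$ of $\mu_d$ and $\nu_d$, respectively.*

*Proof.* Let $\mathcal V$ be the linear space of networks with these directions and continuous activations. The hinge loss of $g$ is $\max_{0\le a\le1}4\int a\,(|\rho|-\rho g)$, where $a$ ranges over a weak-star compact convex subset of $L^\infty(D)$. By the minimax theorem and Theorem 3, some such $a$ satisfies $\int a\rho g=0$ for all $g\in\mathcal V$ and $4\int a|\rho|\ge1-m^{-d/1000}$. Thus $a\mu_d$ and $a\nu_d$ have the same projections and a common mass of at least $1-m^{-d/1000}$. Normalize them. ∎

## 4 Separation between three-layer and two-layer energy-based models

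**The target density.** Let $P_d$ have density $p=1+\rho/2$ on $D$. A probability measure $P$ on $\mathbb R^d$ has *energy* $g$ if its density on $D$ is $e^{g}$. The normalizing constant is absorbed into $g$. For example, a restricted Boltzmann machine with Gaussian visible units and $N$ binary hidden units has a two-layer energy of width $N+d$. Each hidden unit contributes one softplus neuron, and the quadratic term contributes $d$ neurons.

**Theorem 5.** *Let $m\ge2^{21}$ and $d\ge4000$. If $P$ has a two-layer energy of width at most $m^{d/1000}$, then*
$$\mathrm{KL}(P_d\|P)\ \ge\ \mathrm{KL}(P_d\|\mathrm{Unif}(D))-m^{-d/1000}\ \ge\ \tfrac1{128}-m^{-d/1000}.$$
*For each $\delta\in(0,1)$, some $P$ on $D$ with a three-layer ReLU energy of width $O(m^2d/\delta)$ satisfies $\mathrm{KL}(P_d\|P)\le\delta$.*

*Proof.* Since $\int_De^g\le1$,
$$\mathrm{KL}(P_d\|\mathrm{Unif}(D))-\mathrm{KL}(P_d\|P)=\int_Dpg\le\int_D(pg-e^g+1).$$
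The last integrand is at most $\rho g/2$, because $e^g\ge1+g$. Maximizing over the value of $g$ shows that it is also at most $p\log p-p+1\le(p-1)^2\le|\rho|/2$. So the integral is at most $\Gamma(g)/8$, and Theorem 3 gives the first inequality. The second is Pinsker's inequality, since $\int_D|p-1|=\frac18$.

The function $\log(1+H_0/2)$ is $4$-Lipschitz. Its linear interpolant on $[0,T]$ with mesh at most $\delta/8$ has error at most $\delta/2$. Composing the interpolant with $\Phi$ and normalizing gives an energy within $\delta$ of $\log p$ on $D$. ∎

## 5 Discussion

**Is the width bound optimal?** It is, up to the constant in the exponent. The function $e^{i\pi\psi}$ extends continuously from $[0,1]$ with period $1$, and its derivative is at most $2\pi m^2$ in modulus. Split its Fourier series at frequency $m^2$ and apply Cauchy–Schwarz to both parts. The absolute values of the coefficients then sum to at most $4m$.

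Hence $\sqrt2\cos(\pi\Phi)$, which has zero hinge loss, is a combination of sinusoidal neurons with total weight at most $\sqrt2(4m)^d$. Sampling $m^{3d}$ of them as in Barron (1993) gives hinge loss at most $\sqrt2(4/\sqrt m)^d$. The width needed for small hinge loss is therefore $m^{\Theta(d)}$.

**Does the result extend to the 0–1 loss?** We prove that the classification error is positive, but not that it is bounded below by a constant. For fixed $m$, such a bound is false at exponential width. By Chebyshev's inequality, $\Phi(X)$ lies in an interval of length $O(\sqrt d)$ with probability $0.99$. A polynomial of degree $O(\sqrt d)$ in $\Phi$, with roots at the half-integers, has the correct sign there. Replacing $\psi$ by a trigonometric polynomial within $1/(8d)$ of it gives a two-layer network of width $d^{O(\sqrt d)}$ and error at most $0.01$.

Accurate two-layer classifiers thus exist at widths where no convex loss registers appreciable progress. We leave open a superpolynomial lower bound at constant 0–1 error. Kamath et al. (2020) relate the corresponding question for low-rank predictors to lower bounds for threshold circuits.

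**Where are real inputs needed?** Both the mollification and Lemma 4 use the fact that the classes have interior. Some assumption of this kind is necessary when activations are arbitrary. On a finite set a generic projection is injective, so a single neuron fits any labels.

## Appendix A. Mollifiers

Let $n\le d$. For a subspace $E\subset\mathbb R^n$, let $\phi_{E,r}$ be the $2k$-fold convolution power of the uniform probability measure on $E\cap B(r/(2k))$. It is symmetric and supported in $E\cap B(r)$.

Call a compactly supported probability measure *regular* if it has a density bounded by $(Rk)^n$, and all weak derivatives of order $k$ of this density along unit vectors are bounded by $(Rk)^{k+n}$. Convolution with a compactly supported probability measure preserves regularity. If $\phi$ is regular and supported in $B(r)$, and $g$ is smooth, then for unit vectors $y_i$,
$$|\partial_{y_1}\cdots\partial_{y_k}(g*\phi)(x)|\le(Rk)^{k+n}\int_{B(x,r)}|g|.\tag{3}$$

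**Lemma 6.** *The measure $\phi_{\mathbb R^n,r}$ is regular if $r\ge M^{-8}$. The measure $\phi_{E,M^{-3}}*\phi_{E',M^{-3}}$ is regular if $E,E'$ are hyperplanes whose angle has sine at least $M^{-5}/2$.*

*Proof.* The derivative of the uniform probability measure on $E\cap B(t)$ along a unit vector of $E$ has total variation at most $n/t$. In the first case, each convolution factor therefore absorbs one derivative at a cost of $2nk/r\le Rk$.

In the second case, a unit vector can be written as $y+y'$ with $y\in E$, $y'\in E'$ and $|y|+|y'|\le6M^5$. A pair of factors, one from each hyperplane, then absorbs one derivative at a cost of $12nM^8k\le Rk$.

In both cases, derivatives of order $i\le2k$ have total variation at most $(Rk)^i$. A compactly supported distribution $f$ is a function bounded by the total variation of $\partial_1\cdots\partial_nf$ whenever the latter is finite. Taking $i=n$ and $i=k+n$ finishes the proof. ∎

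## Appendix B. Proofs of Section 3

### Proof of Lemma 1

The numbers $c_n=\int(1-s-4|t|)_+e^{-i\pi nt}dt$ are nonnegative, and $c_0=p_s$. We have
$$H_s(t)=\sum_{n\text{ odd}}c_ne^{i\pi nt},\qquad |H_s(t)|=\sum_{n\text{ even}}c_ne^{i\pi nt}.$$
Setting $t=0$ shows that the coefficients of each series sum to $1-s\le1$. It therefore suffices to prove the claims for $f=e^{i\pi n\Phi}\mathbf 1_D$ with $n\ne0$.

For $j=1,\dots,m$ and $t\in[0,1]$ we have $\psi((j-1+t)/m)=j(j-1)+2jt$. Since $j(j-1)$ is even,
$$e^{i\pi n\psi((j-1+t)/m)}=e^{2\pi injt}.$$
This proves (i). It also shows that the $m^d$ functions $v\mapsto f(u+v)$ are orthonormal, which gives (iii).

For (ii), put $\xi=\omega/(2\pi m)$ for a scalar frequency $\omega$. Then
$$\Big|\int_0^1e^{i\pi n\psi(t)-i\omega t}dt\Big|\le\frac1m\sum_{j=1}^m\min\Big\{1,\frac1{\pi|nj-\xi|}\Big\}\le\frac2m\Big(1+\frac{1+\log m}\pi\Big)\le\kappa .$$
Here we used that, on each side of $\xi$, the $l$-th nearest of the distinct integers $nj$ is at distance at least $l-1$. The transform $\hat f$ is a product of $d$ such integrals. ∎

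### Proof of Lemma 2

Write $Z/\lambda=\langle\xi(u),\zeta(v)\rangle$ on a product of sets of full measure, with $\xi,\zeta$ bounded and of the least possible dimension. The case of dimension zero is trivial. Otherwise, by minimality, no nonzero linear functional vanishes almost surely on $\xi$ or on $\zeta$.

Let $\chi(t)=t^2/2$ for $0\le t\le1$ and $\chi(t)=\frac12+\log t$ for $t\ge1$. Over invertible matrices $A$, consider
$$\mathbb E\chi(|A\xi|)+\mathbb E\chi(|A^{-\top}\zeta|).$$
If $\|A_i\|\to\infty$, a subsequence of $A_i/\|A_i\|$ converges to some $A_\infty\neq0$. Since $A_\infty\xi\ne0$ with positive probability, the first term diverges along this subsequence by Fatou's lemma. The second term diverges in the same way if $\|A_i^{-1}\|\to\infty$. So the minimum is attained. After changing the factorization, it is attained at $A=I$.

Put $\tilde\xi=\xi/\max\{1,|\xi|\}$ and $\tilde\zeta=\zeta/\max\{1,|\zeta|\}$. Since $\chi'(t)/t=\min\{1,t^{-2}\}$, the first-order condition reads
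$$\mathbb E\,\tilde\xi\tilde\xi^\top=\mathbb E\,\tilde\zeta\tilde\zeta^\top=:\Sigma .$$
Let $S=\langle\tilde\xi,\tilde\zeta\rangle$. Then $|S|\le1$, and $\lambda S$ equals $Z$ times a factor in $(0,1]$. Also $\mathbb ES^2=\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/q$.

Both $S$ and $S^2=\langle\tilde\xi^{\otimes2},\tilde\zeta^{\otimes2}\rangle$ are inner products of vectors of norm at most one. Applying the kernel norm to each coordinate and using Cauchy–Schwarz gives $|\mathbb EhS|\le\epsilon$ and $|\mathbb E(|h|-p)S^2|\le\epsilon$. Thus
$$\frac{p(\operatorname{tr}\Sigma)^2}{q}-\epsilon\le\mathbb E|h|S^2\le\mathbb E|hS|=\mathbb EhS+2\mathbb E(hS)_-\le\epsilon+\frac{2W}\lambda ,$$
and so $\operatorname{tr}\Sigma\le\tau$.

Let $U'=\{|\xi|\le1\}$ and $V'=\{|\zeta|\le1\}$. Their complements have probability at most $\operatorname{tr}\Sigma$. On $U'\times V'$ we have $Z=\lambda S$, which proves (i) and gives $\min\{|h|,hZ\}\le\lambda hS$. Elsewhere, considering the two signs of $hZ$ gives $\min\{|h|,hZ\}\le1+\lambda hS$. Taking expectations proves (ii). ∎

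### Proof of Lemma 3

Write $G=\sum_{j\le N}\sigma_j(\langle w_j,\cdot\rangle)$. A uniformly random unit vector $\theta$ satisfies $P(|\theta_1|<t)\le t\sqrt n$. By a union bound, some unit vector $\theta$ has $|\langle w_j,\theta\rangle|\ge R^{-2}|w_j|$ for all $j$. Rescale the directions, changing the $\sigma_j$ accordingly, so that
$$\langle w_j,\theta\rangle=1,\qquad |w_j|\le R^2 .$$
Join $j$ and $l$ when $|w_j-w_l|\le R^{-5}$, and call the connected components *clusters*. Each cluster has diameter at most $R^{-4}$.

*The approximation.* For each cluster $C$, choose a direction $w_C$ in it, and partition $U$ according to $\lfloor R^3\langle w_C,u\rangle\rfloor$. There are at most $3R^6$ cells. Fix a point in each cell, and let $u'$ be the point in the cell of $u$. Put $y=u-u'$ and $a_j=\langle w_j,y\rangle$. Then $|y|\le2R$, and $|a_j|\le\alpha:=3R^{-3}$ for $j\in C$. Define
$$Z_C(u,v)=\sum_{j\in C}\sum_{i<k}\frac{a_j^i}{i!}\,\sigma_j^{(i)}(\langle w_j,u'+v\rangle),\qquad Z=\sum_CZ_C .$$
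The rank of $Z$ is at most $3R^6Nk\le M^{99}$.

Apply Taylor's theorem to the sum of the neurons in $C$. The error of $Z_C$ at $(u,v)$ is
$$\frac1{k!}\sum_{j\in C}a_j^k\,b_j,\qquad b_j=\sigma_j^{(k)}(\langle w_j,x\rangle),\tag{4}$$
for a single point $x\in[u'+v,u+v]\subset\Omega$.

*The error.* For $i\le k$ and any vectors $y_1,\dots,y_i$, the hypothesis applied to $\partial_{y_1}\cdots\partial_{y_i}\partial_\theta^{k-i}G(x)$ gives
$$\Big|\sum_{j=1}^Nb_j\prod_{l\le i}\langle w_j,y_l\rangle\Big|\le A(Rk)^k\prod_{l\le i}|y_l|.\tag{5}$$
We will write $j\mapsto\mathbf 1_C(j)a_j^k$ as a linear combination of such products. Define the *cost* of a combination as the sum over its terms of $|\text{coefficient}|\prod_l|y_l|$. Costs multiply when combinations are multiplied.

For $i\in C$ and $l\notin C$, let $z=(w_i-w_l)/|w_i-w_l|^2$ and $y_{il}=z-\langle w_l,z\rangle\theta$. Then $\langle w_i,y_{il}\rangle=1$, $\langle w_l,y_{il}\rangle=0$ and $|y_{il}|\le R^8$. Hence
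$$\mathbf 1_C(j)=1-\prod_{i\in C}\Big(1-\prod_{l\notin C}\langle w_j,y_{il}\rangle\Big).$$
When expanded, this has degree at most $N^2$ and cost at most $2^NR^{8N^2}$.

Number the elements of $C$ as $1,\dots,|C|$. Newton's interpolation formula for $t^k$, with repeated nodes allowed, gives for $j\in C$
$$a_j^k=\sum_{i=0}^{|C|-1}c_i\prod_{l\le i}(a_j-a_l),\qquad |c_i|\le\binom ki\alpha^{k-i}.$$
Here $a_j-a_l=\langle w_j,y-a_l\theta\rangle$ and $|y-a_l\theta|\le3R=\alpha R^4$. So the right side has degree less than $N$ and cost at most $(2\alpha)^kR^{4N}$.

Multiply the two expansions. The degree is at most $N^2+N\le k$, so (5) applies to every term. Summing (4) over the clusters and using $k^k/k!\le3^k$, we find that the total error is at most
$$A\,(3R)^k(6R^{-3})^k\,N2^NR^{8N^2+4N}\le A\,(2R)^{-k}R^{14N^2}\le2^{-k}A.\qquad∎$$

### Proof of Lemma 4

Place the origin at the center of $D$, and normalize $|w_j|=1$. Let $\eta=M^{-8}$, and let $D'$ be the concentric cube of side $1-\eta$.

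*A polytope with large facets.* We use a variational argument similar to the proof of Minkowski's existence theorem. For $h\in[0,\sqrt d/2]^N$ let
$$K(h)=\{x\in D':|\langle w_j,x\rangle|\le h_j\text{ for all }j\}.$$
Choose $h$ to maximize the continuous function $|K(h)|-2\eta\sum_jh_j$, and set $K=K(h)$. This polytope is symmetric and has at most $2N+2d\le4M$ facets. Comparing with the choice $h_j\equiv\sqrt d/2$ gives
$$|K|\ge1-\eta(d+N\sqrt d)\ge1-M^{-6}.$$
Sections of $D$ have area at most $\sqrt d$, so $h_j\ge1/(4\sqrt d)$.

By maximality, decreasing $h_j$ by a small $t$ removes volume at least $2\eta t$. The area of parallel sections of a compact set is upper semicontinuous. Letting $t\to0$ therefore shows that $F_j=K\cap\{\langle w_j,x\rangle=h_j\}$ has area at least $\eta$.

By Fubini's theorem, the average over $z\in F_j$ of the area of $F_j\cap(2z-F_j)$ is $2^{-(d-1)}$ times the area of $F_j$ (Stein, 1956). So there are a point $z_j\in F_j$ and a symmetric compact convex set $Q_j\subset w_j^\perp$, of area at least $2^{-d}\eta$, with $z_j+Q_j\subset K$. Define
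$$P_jx=\langle w_j,x\rangle z_j/h_j .$$
Then $\langle w_j,P_jx\rangle=\langle w_j,x\rangle$ and $\|P_j\|\le2d$. Since $K$ is symmetric and convex,
$$P_jx+Q_j\subset K\qquad\text{for all }x\in K.\tag{6}$$

*Proof of (ii).* Let $L=M^4$. For $S\subset\{1,\dots,N\}$ put $A_S=I+L^{-1}\sum_{j\in S}(P_j-I)$. We have the iterated-difference identity for ridge functions (see Pinkus, 2015)
$$\sum_S(-1)^{|S|}g(A_Sx)=0,$$
because the $j$-th neuron takes the same value for $S$ and for $S\cup\{j\}$.

Solve for the term $S=\emptyset$ and iterate $L$ times. This writes $g(x)$ as a signed sum of at most $2^{NL}$ terms $g(Ax)$, where $A=A_{S_L}\cdots A_{S_1}$ and all $S_i$ are nonempty. Since $\|A_S-I\|\le3dN/L\le\frac12$, we have $|\det A|\ge2^{-dL}$. So one of these products satisfies
$$\int_K|g|\le2^{(N+d)L}\int_{AK}|g|\le2^{M^6}\int_{AK}|g|.$$
Set $K'=AK$.

*Proof of (i).* Suppose that $x+Q'\subset K$ and $0\in Q'$. By (6) and convexity,
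$$A_Sx+\Big(1-\frac{|S|}L\Big)Q'+\frac1L\sum_{j\in S}Q_j\subset K .$$
Starting from $Q'=\{0\}$, induction gives $K'+\sum_j\lambda_jQ_j\subset K$, with $\lambda_j\ge0$ and
$$\sum_j\lambda_j=1-\prod_{i\le L}(1-|S_i|/L)\ge\tfrac12 .$$
Decrease the $\lambda_j$ until their sum is $\frac12$, and put $Q=\frac12\sum_j\lambda_jQ_j$.

*Proof of (iii).* Let $\delta=m^{-d/4}\le M^{-250}$, and let
$$\tilde Q=Q/8+B(\delta)=\tfrac1{32}\sum_j2\lambda_j\big(Q_j+B(32\delta)\big).$$
The Brunn–Minkowski inequality gives $|\tilde Q|\ge64^{-d}\eta\delta$. Let $\tilde u,\tilde v$ be independent and uniform on $\tilde Q$. Since $m\ge2^{21}$, we have $64\kappa\le m^{-1/2}$. By (2) and Lemma 1(ii),
$$\|f(x+\tilde u+\tilde v)\|\le\frac{(64\kappa)^d}{\eta\delta}\le M^8\delta .$$

Let $u,v$ be the nearest points of $Q/8$ to $\tilde u,\tilde v$, and let $\pi$ be their common law, which is symmetric. If $x+Q/4\subset K$, then both $x+u+v$ and $x+\tilde u+\tilde v$ lie in $K+B(2\delta)\subset D$. On $D$, the function $f$ has Lipschitz constant at most $8m^2\sqrt d\le M/2$. Hence $\|f(x+u+v)\|\le(M^8+M)\delta\le\epsilon$. ∎

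### Proof of Lemma 5

Identify the span of $Q$ with $\mathbb R^n$ so that $B(1)\subset Q\subset B(\sqrt n)$. Regard $g$ and $\rho$ as functions on this space, with the origin at $x_0$. All norms, integrals and directions below refer to these coordinates. Vectors of $Q$ have length at most $\sqrt d/2$ in the original coordinates, so $\rho$ has Lipschitz constant at most $4m^2d\le M/25$ on $Q$. Put
$$r=M^{-2},\qquad J=(Rk)^n\int_Q\big(2^{-k}|g|+(\rho g)_-\big).$$
We may assume $J>0$. We will prove that
$$\int_{B(r)}|g|\le2^{2M^6}J.\tag{7}$$
The lemma follows with $\beta$ uniform on $B(r)$ and $\beta'$ uniform on $Q$, because $(Rk)^n|Q|/|B(r)|\le M^{39M}\le2^{M^6}$.

*Step 1: mollifications of $g$ are bounded.* We claim that for every regular $\phi$ supported in $B(r)$,
$$|g*\phi|\le2J/\epsilon\quad\text{on }Q/2.\tag{8}$$
Fix $x\in Q/2$. Let $G=g*\phi$ and $h(u,v)=\rho_{1/2}(x+u+v)$, with $u,v\sim\pi$. By (3), Lemma 3 applies to $G(x+\cdot)$ with $U=V=Q/8$, $\Omega=Q/4$ and $A=(Rk)^n\int_Q|g|$. Let $Z$ be the resulting kernel.

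If $h(u,v)\ne0$, then throughout $B(x+u+v,r)$ the function $\rho$ has the sign of $h(u,v)$ and at least its magnitude. Therefore
$$\big(h(u,v)\,G(x+u+v)\big)_-\le\big((\rho g)_-*\phi\big)(x+u+v)\le(Rk)^n\int_Q(\rho g)_- .$$
Adding the approximation error $2^{-k}A$ gives $\mathbb E(hZ)_-\le J$.

By Lemma 4(iii), we may apply Lemma 2(i) with $\lambda=J/\epsilon$. Here $\tau=8\sqrt{M^{99}\epsilon}<\frac12$. Since $\pi$ is symmetric, there is $u\in U'$ with $-u\in V'$. Then $|G(x)|\le|Z(u,-u)|+J\le2J/\epsilon$, which proves (8).

*Step 2: $g$ is bounded inside the classes.* Let $z\in Q/4$ satisfy $|\rho(z)|\ge\frac12$. On $B(z,5r)\subset Q/2$, the function $\rho$ has constant sign and $|\rho|\ge\frac14$. On this ball we thus have $|g|\le\operatorname{sign}(\rho(z))\,g+8(\rho g)_-$. Take $\phi=\phi_{\mathbb R^n,r}$. Using (8) and $|B(4r)|\le1$, we obtain
$$\int_{B(z,3r)}|g|\le\int_{B(z,4r)}|g|*\phi\le10J/\epsilon.\tag{9}$$

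*Step 3: moving one cluster into a class.* The origin may lie between the classes, where $g$ could oscillate without being detected by (8). To handle this, we isolate groups of nearly parallel neurons and follow their level sets.

Normalize $|w_j|=1$. Join $j$ and $l$ when $\min_\pm|w_j\pm w_l|\le M^{-5}$, and again call the components clusters. After changing signs, each cluster $C$ contains a direction $w_C$ with $|w_j-w_C|\le M^{-4}$ for all $j\in C$. For $j,l$ in different clusters, the angle between $w_j^\perp$ and $w_l^\perp$ has sine at least $M^{-5}/2$.

Fix $C$, and partition $Q/8$ into at most $M^4$ cells according to $\lfloor M^3\langle w_C,u\rangle\rfloor$. Some cell $U$ has $t:=\pi(U)\ge M^{-4}$. By Lemma 4(iii),
$$\mathbb E\big[|\rho_{1/2}(u+v)|\,\mathbf 1_U(u)\mathbf 1_U(-v)\big]\ge t^2/16-\epsilon t>0.$$
So some $z\in U-U\subset Q/4$ satisfies $|\rho(z)|>\frac12$. Since $|z|\le M$, we have $|\langle w_j,z\rangle|\le2M^{-3}$ for all $j\in C$.

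Let $L=M^5$, and let $T_j$ be the translation operator by the vector $(z-\langle w_j,z\rangle w_j)/L$. It fixes every neuron with direction $w_j$. Hence a network $f$ with directions in $C$ satisfies $\prod_{j\in C}(1-T_j)f=0$.

Solve this identity for $f$, and substitute it repeatedly into every term of degree less than $L$ in the $T_j$. After at most $L$ rounds, $f$ is a signed sum of at most $2^{ML}$ of its translates, each of degree between $L$ and $L+M$. Each translation vector is within distance $4M^{-3}+M|z|/L\le r$ of $z$. Thus
$$\int_{B(r)}|f|\le2^{M^6}\int_{B(z,2r)}|f|.\tag{10}$$

Let $E_l$ denote convolution with $\phi_{w_l^\perp,M^{-3}}$, which fixes the $l$-th neuron. Put $\Delta_C=\prod_{l\notin C}(1-E_l)$. Then $\Delta_Cg$ has only directions in $C$. Moreover, $\Delta_C$ is convolution with a measure of total variation at most $2^M$ supported in $B(r)$. By (10) and (9),
$$\int_{B(r)}|\Delta_Cg|\le2^{M^6+M}\cdot10J/\epsilon.\tag{11}$$

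*Step 4: reassembling $g$.* Let $c$ be the number of clusters. For a set $S$ of neurons, let $c(S)$ be the number of clusters that it meets, and let $E_S=\prod_{l\in S}E_l$. Expanding the products gives
$$\sum_C\Delta_C-(c-1)\prod_l(1-E_l)=\sum_S(-1)^{|S|}(1-c(S))E_S .$$
The operator $\prod_l(1-E_l)$ annihilates $g$. Therefore
$$g=\sum_C\Delta_Cg+\sum_{S:\,c(S)\ge2}(-1)^{|S|}(c(S)-1)\,E_Sg .$$
When $c(S)\ge2$, Lemma 6 shows that $E_S$ is convolution with a regular measure supported in $B(r)$. So (8) bounds $E_Sg$. Together with (11), this yields
$$\int_{B(r)}|g|\le\big(10M2^{M^6+M}+2M2^M\big)J/\epsilon\le2^{2M^6}J,$$
which is (7). ∎
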